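\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[itemize]{noitemsep,label=$-$}
\setlist[enumerate]{noitemsep,label=\textup{(\arabic*)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\prop}{\mathrm{PROP}}
\newcommand{\fpo}{\mathrm{fPO}}
\newcommand{\one}{\bm{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\title{Tight Bounds for Pareto Optimal Proportional Group Divisions:\\
A Gap between Goods and Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible items are to be divided among $k\ge2$ groups of sizes $n_1\ge\ldots\ge n_k$, with $n$ agents in total and additive valuations. Shekhovtsov, Sokolov, Cherniavskii and Kupavskii showed that goods can be divided proportionally up to $\tilde\Theta(\sqrt{n/k})$ items, so the error is governed by the average group size. We ask whether this remains true when the division must also be Pareto optimal.

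For goods it does: some fractionally Pareto optimal division is proportional up to $O(\sqrt{n/k})$ goods, which is tight. For chores it does not. The optimal number of items is $\Theta(\sqrt{n/k})$ with no efficiency requirement, and $\Theta(\sqrt{n_1})$ under weak, ordinary or fractional Pareto optimality. The main new tool is a form of gifting that withstands Pareto improvements.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Fair and efficient division}

In group fair division, a finite set $G$ of items is partitioned into bundles $B_1,\ldots,B_k$, one for each of $k\ge 2$ disjoint groups of agents $N_1,\ldots,N_k$. We write $n_i=|N_i|$, assume $n_1\ge\ldots\ge n_k\ge1$, and put $n=\sum_i n_i$. Agent $j$ assigns a number $\mu_j(g)\ge0$ to each item $g$, and $\mu_j(S)=\sum_{g\in S}\mu_j(g)$. If the items are \emph{goods}, then $\mu_j(B_i)$ is the utility of $j\in N_i$. If they are \emph{chores}, it is her cost. Members of one group may disagree about the bundle that they share.

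\begin{definition}
Let $c$ be a positive integer. A partition is \emph{PROP-$c$} if for every $i$ and every $j\in N_i$ there is a set $C$ of at most $c$ items with
\[
\mu_j(B_i\cup C)\ge\frac{\mu_j(G)}{k}\quad\text{(goods)},\qquad\qquad
\mu_j(B_i\setminus C)\le\frac{\mu_j(G)}{k}\quad\text{(chores)}.
\]
We denote by $\prop^+(n_1,\ldots,n_k)$ the least $c$ such that every instance with goods and these group sizes has a PROP-$c$ partition. The corresponding quantity for chores is $\prop^-(n_1,\ldots,n_k)$.
\end{definition}

\citet{MM26} proved that $\prop^+=O(\sqrt{n_1})$. It was recently discovered that the largest group size can be replaced by the average one.

\begin{theorem}[\citealp{SSCK26}]\label{thm:ssck}
We have
\[
\Omega\left(\sqrt{\frac nk}\right)\le \prop^+(n_1,\ldots,n_k)\le
O\left(\sqrt{\frac nk\left(1+\ln^{3/2}\frac{n_1k}{n}\right)}\right).
\]
\end{theorem}

The gain comes from \emph{gifting}. Large groups receive a few extra goods that cover their rounding errors, and the loss is spread over all $k$ groups. The gifts are picked by the recipient's valuations alone, so the result may be wasteful. This leads to our question: \emph{can small groups still help the large ones if the partition has to be efficient?}

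\begin{definition}
A partition is \emph{Pareto optimal} (PO) if no other partition is at least as good for all agents and better for some agent. It is \emph{fractionally Pareto optimal} (fPO) if no fractional allocation is such an improvement. It is \emph{weakly PO} if no partition is strictly better for every agent. We define $\prop^+_{\fpo}$ and $\prop^-_{\fpo}$ as above, with the additional requirement that the partition be fPO.
\end{definition}

Clearly, fPO implies PO, and PO implies weakly PO. For groups of size one, PROP-$1$ and fPO are compatible both for goods and for chores \citep{BK19,BS24,AMS20}. For larger groups, the best bound that we know of is linear in the largest size.

\begin{theorem}[\citealp{GY26}]\label{thm:gy}
We have $\prop^+_{\fpo}(n_1,\ldots,n_k)\le n_1$.
\end{theorem}

One cannot simply apply Pareto improvements to the partition from Theorem~\ref{thm:ssck}. Consider two single agents, $3M$ goods worth $1$ to both, and one good worth $M$ to the first agent and $0$ to the second. Giving the first agent $M$ small goods and the second agent the rest is PROP-$1$. Exchanging these $M$ goods for the large one is a Pareto improvement, after which the first agent needs $M$ more goods to reach her share.

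We answer the question up to absolute constant factors, for all group sizes. For goods, efficiency comes at no cost.

\begin{theorem}\label{thm:goods}
For all $k\ge2$ and $n_1\ge\ldots\ge n_k\ge1$,
\[
\prop^+(n_1,\ldots,n_k)=\Theta\left(\sqrt{\frac nk}\right)
\qquad\text{and}\qquad
\prop^+_{\fpo}(n_1,\ldots,n_k)=\Theta\left(\sqrt{\frac nk}\right).
\]
\end{theorem}

For chores, small groups can help the large ones just as well, but efficiency cancels the entire gain.

\begin{theorem}\label{thm:chores}
For all $k\ge2$ and $n_1\ge\ldots\ge n_k\ge1$,
\[
\prop^-(n_1,\ldots,n_k)=\Theta\left(\sqrt{\frac nk}\right)
\qquad\text{and}\qquad
\prop^-_{\fpo}(n_1,\ldots,n_k)=\Theta\left(\sqrt{n_1}\right).
\]
Moreover, for every positive integer $c\le\sqrt{n_1}/24$ there is an instance with chores and these group sizes in which no PROP-$c$ partition is even weakly PO.
\end{theorem}

As an example, take one group of size $k$ and $k-1$ single agents. Goods can then be divided efficiently with a constant error, where Theorem~\ref{thm:gy} gives $k$. Chores can be divided with a constant error too, but an efficient division may need an error of order $\sqrt k$.

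\paragraph{Our contributions}
\begin{itemize}
\item We determine the best proportionality guarantee compatible with Pareto optimality. For goods, this improves Theorem~\ref{thm:gy} from $n_1$ to $O(\sqrt{n/k})$.
\item We separate goods from chores, which have the same guarantee when efficiency is dropped or when all groups have size one.
\item We prove a scaled gifting theorem, which chooses the gifts together with a rescaling of the agents and the items.
\end{itemize}

\subsection{Discrepancy}

Our upper bounds use the recent resolution of the Koml\'os conjecture \citep{GFL26a}; see also \citet{KL26}. We quote the algorithmic version.

\begin{theorem}[{\citealp[Theorem 1.1]{GFL26b}}]\label{thm:komlos}
Let $K=8272$. For any vectors $v_1,\ldots,v_s\in\R^d$ of Euclidean norm at most $1$, there are signs $\varepsilon_1,\ldots,\varepsilon_s\in\{-1,1\}$ with $\|\sum_l\varepsilon_lv_l\|_\infty\le K$. They can be found deterministically in polynomial time in the unit-cost real-RAM model.
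\end{theorem}

This result appeared after Theorem~\ref{thm:ssck}, and it is the reason why our bounds carry no logarithmic factor. For rational valuations, all partitions in our upper bounds are computed in time polynomial in the input length, in the same model.

\citet{SSCK26} work with one-sided discrepancy: values lie in $[0,1]$, and an agent may miss her share by an additive term $c$. For goods without efficiency, the optimal $c$ is within a constant factor of $\prop^+$. With efficiency the two notions behave differently. An additive guarantee is preserved by Pareto improvements, so Theorem~\ref{thm:chores} implies that chores with costs in $[0,1]$ have a PO partition with additive error $O(\sqrt{n/k})$. The gap in Theorem~\ref{thm:chores} thus belongs to PROP-$c$ itself, where an agent can only discount chores that her group actually holds.

\paragraph{Our techniques.}
The usual route to fPO is to improve a fractional allocation by linear programming and then round it inside its support \citep{AMS20,GY26}. Starting from the equal split and rounding with Theorem~\ref{thm:komlos} gives $O(\sqrt{n_1})$. If we start from an allocation with gifts, two things go wrong. The improvement may split the gifts among several groups, and these are the very items whose columns are too heavy to round. It may also hand an agent the goods that she was going to use as her set $C$, as in the example above.

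We solve both problems with one observation. Multiplying all agents' values for an item by the same positive number does not change which groups can receive it efficiently. So we may run the linear program on rescaled valuations. One factor shrinks the heavy columns until they can be rounded. A second factor sets aside a part of the value of each gift, which later pays for the set $C$ whoever receives the item. Shrinking a gift also makes it less useful to its recipients, so the gifts and the scales have to be found together. Theorem~\ref{thm:gifting} does this.

In the lower bound for chores, one group finds the difficult chores slightly cheaper than $k-2$ of the others do. Efficiency then leaves those $k-2$ groups with tiny chores only, and discounting $c$ tiny chores gives them almost no room to help.

\paragraph{Organization.}
Section~\ref{sec:round-statement} states our rounding theorem, and Section~\ref{sec:round} proves it. Section~\ref{sec:upper} contains the upper bounds, with the gifting algorithm in Section~\ref{sec:gifting}. The lower bounds are in Section~\ref{sec:lower}.

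\subsection{Rounding up to a few items}\label{sec:round-statement}

A \emph{fractional allocation} is a tuple $x=(x_1,\ldots,x_k)$ of vectors in $[0,1]^G$ with $\sum_ix_i=\one$. In a \emph{partial} fractional allocation we only require $\sum_ix_i\le\one$. A partition \emph{rounds} $x$ if $x_i(g)>0$ whenever $g\in B_i$. Throughout the paper, $\kappa=6K$.

\begin{theorem}\label{thm:round}
Let $x$ be a fractional allocation, let $t$ be a positive integer, and let $a_j\in\R_{\ge0}^G$ for each agent $j$. Assume one of the following, and define $\epsilon$ accordingly.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every group has at most $t^2$ agents, and $\epsilon=0$.
\item We have $\sum_{j\in N_i}a_j(g)\le1$ whenever $x_i(g)>0$, and $\epsilon=\kappa/t$.
\end{enumerate}
Then some partition $B_1,\ldots,B_k$ rounds $x$ and has the following property. For all $i$ and $j\in N_i$ there are sets $C^+,C^-$, each of size at most $2\kappa t$, such that
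\[
a_j(B_i\cup C^+)\ge\ip{a_j}{x_i}-\epsilon
\qquad\text{and}\qquad
a_j(B_i\setminus C^-)\le\ip{a_j}{x_i}+\epsilon .
\]
\end{theorem}

Case (b) does not involve the group sizes. The purpose of gifting is to reach this case while giving each agent who needs it a reserve of $\kappa/t$.

\subsection{Related work}

\paragraph{Group fair division.}
The link with discrepancy is due to \citet{MS22}, who proved $O(\sqrt n)$ bounds for proportionality and envy-freeness. Lower bounds were improved by \citet{CLS25} and \citet{MM26}. For envy-freeness, \citet{D26} proved a lower bound of order $\sqrt{n-k}$, so the dependence on the average size does not extend to that notion. The works closest to ours are \citet{SSCK26}, from which we take the idea of gifting, and \citet{GY26}. The latter proves more than Theorem~\ref{thm:gy}: the $l$-th member of each group is guaranteed PROP-$l$.

\paragraph{Proportionality and efficiency.}
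\citet{CFS17} introduced PROP-$1$ and proved that it is compatible with PO for public decisions, where the share is a $1/n$ fraction. The algorithmic side of that model is studied in the preprint \citep{PD26}, which also notes that Pareto improvements can destroy PROP-$1$. Our gifting algorithm is a relative of matrix scaling \citep{S64}. Capping the contribution of expensive items is in the spirit of the spending-restricted equilibria of \citet{CG18}.

\subsection{Notation}

We put $m=|G|$ and write $i(j)$ for the index of the group of agent $j$. For $f\in\R^G$ and $S\subseteq G$, let $f(S)=\sum_{g\in S}f(g)$. The indicator vector of $S$ is $\one_S$, and $\one=\one_G$. Products of vectors and inequalities between them are taken coordinatewise.

\section{Proof of Theorem~\ref{thm:round}}\label{sec:round}

We first pass from signs to partitions. The argument is the bit-by-bit rounding of \citet{LSV86}. The pairing step for several colors also appears in \citet[Appendix A]{AS26}.

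\begin{lemma}\label{lem:bits}
Let $x$ be a fractional allocation. For each pair $(i,g)$ with $x_i(g)>0$, let $v_{i,g}\in\R^d$ have Euclidean norm at most $1$. Then some partition rounds $x$ and satisfies
\[
\Bigl\|\sum_i\sum_{g\in B_i}v_{i,g}-\sum_{i,g}x_i(g)v_{i,g}\Bigr\|_\infty\le3K .
\]
\end{lemma}

\begin{proof}
Let $L=\lceil\log_2(2km)\rceil$. For each item, round all but one of its positive entries down to multiples of $2^{-L}$, and add the removed mass to the remaining positive entry. The sum $\sum x_i(g)v_{i,g}$ moves by at most $2km2^{-L}\le1$ in each coordinate.

Suppose that all entries are multiples of $2^{-l}$, where $l\ge1$. For each $g$, the number of indices $i$ with $2^lx_i(g)$ odd is even. Split these indices into pairs $(i,i')$, and apply Theorem~\ref{thm:komlos} to all the vectors $(v_{i,g}-v_{i',g})/2$, over all items. In each pair, move mass $2^{-l}$ from $i'$ to $i$ if the sign is positive, and from $i$ to $i'$ otherwise. All entries become nonnegative multiples of $2^{-l+1}$, zero entries stay zero, and the sum moves by at most $2K2^{-l}$ in each coordinate.

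After doing this for $l=L,\ldots,1$, we have a partition. The total error is at most $1+2K\le3K$.
\end{proof}

The next lemma expresses a guarantee up to a few items through two linear constraints. It adapts the split into large and small items of \citet{MS22} to an arbitrary fractional bundle.

\begin{lemma}\label{lem:tests}
Let $h\in\R_{\ge0}^G$ and $\xi\in[0,1]^G$, and let $D$ be a positive integer. There are $f,f'\in[0,1]^G$, with disjoint supports contained in $\supp h$, for which the following holds. If $S\subseteq G$ satisfies
\[
f(S)\le\ip f\xi+D\qquad\text{and}\qquad f'(S)\le\ip{f'}\xi+D,
\]
then $h(S\setminus C)\le\ip h\xi$ for some $C\subseteq S$ with $|C|\le2D$.
\end{lemma}

\begin{proof}
If $\xi(\supp h)<D$, take $f=\one_{\supp h}$, $f'=0$ and $C=S\cap\supp h$. Then $|C|=f(S)<2D$ and $h(S\setminus C)=0$.

Otherwise, list $\supp h$ in nonincreasing order of $h$. Let $T$ be the shortest initial segment with $\xi(T)\ge D$, and let $\tau>0$ be the least value of $h$ on $T$. Take $f=\one_T$, $f'=h\one_{G\setminus T}/\tau$ and $C=S\cap T$. Since $\xi(T)<D+1$, we get $|C|<2D+1$, that is, $|C|\le2D$. Finally,
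\[
h(S\setminus C)=\tau f'(S)\le\sum_{g\notin T}h(g)\xi(g)+\tau D\le\ip h\xi,
\]
because $\tau D\le\tau\xi(T)\le\sum_{g\in T}h(g)\xi(g)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Write $a_j=h_j+\ell_j$ as follows. In case (a), let $h_j=a_j$ and $\ell_j=0$. In case (b), let $h_j$ keep the entries of $a_j$ that exceed $t^{-2}$, and let $\ell_j$ keep the others. In both cases, $x_i(g)>0$ implies
\begin{equation}\label{eq:split}
|\{j\in N_i:h_j(g)>0\}|\le t^2
\qquad\text{and}\qquad
\sum_{j\in N_i}\ell_j(g)^2\le t^{-2}.
\end{equation}

For each $j\in N_i$, apply Lemma~\ref{lem:tests} to $h_j$ with $D=\kappa t$, once for $\xi=x_i$ and once for $\xi=\one-x_i$. Call the four resulting vectors the \emph{tests} of $j$. At most two of them are nonzero on any item.

We define vectors $v_{i,g}$ with five coordinates per agent. The coordinates of agents outside $N_i$ are zero. Those of $j\in N_i$ are $t\ell_j(g)/2$ and the four numbers $f(g)/(2t)$, where $f$ is a test of $j$. By \eqref{eq:split}, if $x_i(g)>0$ then
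\[
\|v_{i,g}\|_2^2\le\frac14+t^2\cdot\frac{2}{4t^2}<1 .
\]
Lemma~\ref{lem:bits} gives a partition that rounds $x$ and satisfies, for every $j\in N_i$ and every test $f$ of $j$,
\begin{equation}\label{eq:errors}
|f(B_i)-\ip f{x_i}|\le\kappa t,\qquad |\ell_j(B_i)-\ip{\ell_j}{x_i}|\le\epsilon .
\end{equation}

Now use the conclusion of Lemma~\ref{lem:tests} for $(S,\xi)=(B_i,x_i)$ and for $(S,\xi)=(G\setminus B_i,\one-x_i)$. We obtain sets $C^-$ and $C^+$ of size at most $2\kappa t$ with
\[
h_j(B_i\setminus C^-)\le\ip{h_j}{x_i}\le h_j(B_i\cup C^+).
\]
Since $\ell_j\ge0$, we also have $\ell_j(B_i\setminus C^-)\le\ell_j(B_i)\le\ell_j(B_i\cup C^+)$. Together with \eqref{eq:errors}, this proves both inequalities.
\end{proof}

\section{Upper Bounds in Theorems~\ref{thm:goods} and~\ref{thm:chores}}\label{sec:upper}

Efficiency comes from the following lemma. Without the factors $s_g$, it is the standard weighted welfare argument \citep{AMS20,GY26}.

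\begin{lemma}\label{lem:improve}
Let the items be all goods or all chores. Let $\tilde a_j(g)=\lambda_js_g\mu_j(g)$, where all $\lambda_j$ and $s_g$ are positive. For every fractional allocation $x'$ there is a fractional allocation $x$ such that
\begin{enumerate}
\item each agent $j$ weakly prefers $x$ to $x'$ according to $\tilde a_j$;
\item each partition that rounds $x$ is fPO for the original valuations $\mu_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For goods, let $x$ maximize $\sum_j\ip{\tilde a_j}{x_{i(j)}}$ over the fractional allocations that satisfy $\ip{\tilde a_j}{x_{i(j)}}\ge\ip{\tilde a_j}{x'_{i(j)}}$ for all $j$. By linear programming duality, there are multipliers $\pi_j\ge0$ such that $x$ maximizes $\sum_j(1+\pi_j)\ip{\tilde a_j}{x_{i(j)}}$ over all fractional allocations.

Put $w_j=(1+\pi_j)\lambda_j>0$. Then $x_i(g)>0$ only if $i$ maximizes $s_g\sum_{j\in N_i}w_j\mu_j(g)$. The factor $s_g$ does not affect the set of maximizers. Hence a partition that rounds $x$ maximizes the $w$-weighted sum of the original utilities over all fractional allocations, and so it is fPO. For chores, apply the same argument to $-\mu_j$.
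\end{proof}

We can now state the main tool.

\begin{theorem}[Scaled gifting]\label{thm:gifting}
Consider $k\ge1$ groups with $n$ agents in total and vectors $\mu_j\in\R_{\ge0}^G$. For every $\beta>0$ there are numbers $\lambda_j>0$ and $\theta_g\in(0,1]$ and a partial fractional allocation $z$ with the following properties, where $a_j(g)=\lambda_j\theta_g\mu_j(g)$ and $\omega=\sum_iz_i$.
\begin{enumerate}
\item $\sum_{j\in N_i}a_j(g)\le1$ for all $i$ and $g$.
\item $\theta_g=1$ whenever $\omega(g)<1$.
\item $\omega(G)\le48\beta n$.
\item For each $j\in N_i$, either $\ip{a_j}{z_i}\ge\beta$, or $\omega(g)=1$ for all $g\in\supp\mu_j$.
\end{enumerate}
For rational data, they can be found in time polynomial in the input length and $1/\beta$.
\end{theorem}

Here $z_i$ is the gift to group $i$. The algorithm of \citet{SSCK26} controls the column sums of the items that are left after gifting. Property (1) controls all columns, including the gifts, so any fractional allocation can be rounded afterwards. By (2), only fully gifted items are shrunk. By (4), the gifts are valuable even after shrinking, except to agents who care about fully gifted items only.

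We postpone the proof to Section~\ref{sec:gifting} and deduce the upper bounds. For goods we prove a more general statement. The upper bounds in Theorem~\ref{thm:goods} are its special case $x^0_i=\one/k$, $\rho=1/k$.

\begin{theorem}\label{thm:general}
Let $x^0$ be a fractional allocation of goods with all entries at most $\rho$, where $0<\rho\le1/2$. Put $t=\lceil\sqrt{\rho n}\,\rceil$. There is an fPO partition in which every agent $j\in N_i$ has a set $C$ of at most $194\kappa t$ goods with $\mu_j(B_i\cup C)\ge\ip{\mu_j}{x^0_i}$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:gifting} with $\beta=2\kappa/t$, and define
\[
\gamma(g)=\frac{\rho\,\omega(g)}{1-\rho+\rho\,\omega(g)} .
\]
The denominator is at least $\max(\omega(g),1/2)$. Using also property (3) and $\rho n\le t^2$, we get
\begin{equation}\label{eq:gamma-size}
0\le\gamma(g)\le\rho\le\tfrac12,\qquad \gamma(G)\le2\rho\,\omega(G)\le192\kappa t .
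\end{equation}
The definition of $\gamma$ is equivalent to
\begin{equation}\label{eq:gamma-id}
(1-\gamma(g))(1-\omega(g))+\gamma(g)/\rho=1 .
\end{equation}

Put $\tilde a_j=(\one-\gamma)a_j$ and $x'_i=z_i+(\one-\omega)x^0_i$. Then $x'$ is a fractional allocation. Let $x$ be given by Lemma~\ref{lem:improve} with $s_g=(1-\gamma(g))\theta_g$. By property (1), case (b) of Theorem~\ref{thm:round} applies to $x$ and the vectors $\tilde a_j$. The resulting partition $B_1,\ldots,B_k$ rounds $x$, so it is fPO.

Fix $j\in N_i$, and let $S=B_i\cup C^+$ with $C^+$ from Theorem~\ref{thm:round}. We claim that
\begin{equation}\label{eq:key}
\sum_{g\in S}(1-\gamma(g))\mu_j(g)\ \ge\ R,
\qquad\text{where }R=\sum_{g\in G}(1-\gamma(g))(1-\omega(g))\,x^0_i(g)\,\mu_j(g).
\end{equation}
In the second alternative of property (4), $R=0$ and there is nothing to prove. In the first alternative, $\ip{\tilde a_j}{z_i}\ge\beta/2=\kappa/t$. Property (2) gives $\theta_g(1-\omega(g))=1-\omega(g)$, and hence $\ip{\tilde a_j}{x'_i}\ge\kappa/t+\lambda_jR$. As $\theta_g\le1$,
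\[
\lambda_j\sum_{g\in S}(1-\gamma(g))\mu_j(g)\ \ge\ \tilde a_j(S)\ \ge\ \ip{\tilde a_j}{x_i}-\frac\kappa t
\ \ge\ \ip{\tilde a_j}{x'_i}-\frac\kappa t\ \ge\ \lambda_jR .
\]
This proves \eqref{eq:key}.

Let $C'$ consist of the $192\kappa t$ goods outside $S$ that $j$ values most, or of all goods outside $S$ if there are fewer. By \eqref{eq:gamma-size}, $\mu_j(C')\ge\sum_{g\notin S}\gamma(g)\mu_j(g)$. Therefore
\begin{align*}
\mu_j(S\cup C')
&\ge\sum_{g\in S}(1-\gamma(g))\mu_j(g)+\sum_{g\in G}\gamma(g)\mu_j(g)\\
&\ge R+\sum_{g\in G}\frac{\gamma(g)}{\rho}\,x^0_i(g)\,\mu_j(g)
&&\text{by \eqref{eq:key} and $x^0_i(g)\le\rho$}\\
&=\ip{\mu_j}{x^0_i}&&\text{by \eqref{eq:gamma-id}.}
\end{align*}
The set $C=C^+\cup C'$ has at most $194\kappa t$ elements.
\end{proof}

For chores, a gift is an exemption: a group is excused from its $1/k$ fraction of certain chores.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:chores}]
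We start with $\prop^-_{\fpo}$. Apply Lemma~\ref{lem:improve} to the equal split, with $\tilde a_j=\mu_j$. Round the result by case (a) of Theorem~\ref{thm:round}, with $a_j=\mu_j$ and $t=\lceil\sqrt{n_1}\,\rceil$. The partition is fPO and PROP-$2\kappa t$.

To bound $\prop^-$, let $t=\lceil\sqrt{n/k}\,\rceil$. Apply Theorem~\ref{thm:gifting} to each group $N_i$ on its own, with $\beta=k\kappa/t$. This gives numbers $\lambda_j$ for $j\in N_i$ and a gift vector $\omega_i\in[0,1]^G$ with $\omega_i(G)\le48\beta n_i$. Add an auxiliary group $N_{k+1}$ with a single agent, and define
\[
x_i=\frac{\one-\omega_i}{k}\quad(i\le k),\qquad x_{k+1}=\frac1k\sum_{i\le k}\omega_i .
\]
This is a fractional allocation among $k+1$ groups, and $x_{k+1}(G)\le48\kappa n/t\le48\kappa kt$.

Give each original agent the vector $\lambda_j\mu_j$, and give the auxiliary agent the vector $\one$. If $i\le k$ and $x_i(g)>0$, then $\omega_i(g)<1$, so properties (1) and (2) yield $\sum_{j\in N_i}\lambda_j\mu_j(g)\le1$. Thus case (b) of Theorem~\ref{thm:round} applies and produces a partition $B_1,\ldots,B_{k+1}$. The guarantee for the auxiliary agent gives
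\[
|B_{k+1}|\le2\kappa t+48\kappa kt+\kappa/t\le50\kappa kt .
\]

Fix $j\in N_i$ with $i\le k$. In the second alternative of property (4), $x_i$ vanishes on $\supp\mu_j$, and so $\mu_j(B_i)=0$. In the first alternative, $\lambda_j\ip{\mu_j}{\omega_i}\ge\beta$, and so
\[
\lambda_j\mu_j(B_i\setminus C^-)\le\frac{\lambda_j\mu_j(G)}k-\frac\beta k+\frac\kappa t=\frac{\lambda_j\mu_j(G)}k .
\]
Finally, distribute $B_{k+1}$ among the $k$ groups, at most $50\kappa t$ chores to each. Every agent discounts these chores along with her set $C^-$. The resulting partition is PROP-$52\kappa t$.
\end{proof}

Each construction uses at most $k$ calls to Theorem~\ref{thm:gifting} with $1/\beta\le n$, at most one linear program, and $O(\log(km))$ calls to Theorem~\ref{thm:komlos}. This gives the running time stated in the introduction.

\subsection{Proof of Theorem~\ref{thm:gifting}}\label{sec:gifting}

A common factor in the valuations can be absorbed into the $\lambda_j$. We may therefore assume that all nonzero values $\mu_j(g)$ lie in $[1,U]$ for some $U\ge1$. Put $b=8\beta$, let $q$ be the least integer with $q\ge2$ and $m2^{-q}\le b/2$, and put $\delta=1/(4q)$. For positive weights $\lambda=(\lambda_j)$, define
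\[
V_i(g)=\sum_{j\in N_i}\lambda_j\mu_j(g),\qquad
Z(g)=2^{-q}+\sum_iV_i(g)^q,\qquad
y_i(g)=\frac{V_i(g)^q}{Z(g)} .
\]
Think of $V_i(g)$ as the bid of group $i$ for the item $g$. The partial fractional allocation $y$ is a smooth version of an auction with reserve price $1/2$. We charge the amount $y_i(g)$ to the members of $N_i$ in proportion to their contributions to the bid. The total charge of $j\in N_i$ is
\begin{equation}\label{eq:charge}
E_j=\sum_{g\in\supp\mu_j}y_i(g)\,\frac{\lambda_j\mu_j(g)}{V_i(g)}
=\sum_{g\in G}\frac{\lambda_j\mu_j(g)\,V_i(g)^{q-1}}{Z(g)} .
\end{equation}
In particular, $\sum_jE_j=\sum_iy_i(G)$.

\paragraph{Scaled gifting algorithm.}
Start with $\lambda_j=1$ for all $j$. As long as one of the following steps is possible for some agent $j$, perform it and recompute the charges.
\begin{itemize}
\item If $E_j>3b$, divide $\lambda_j$ by $1+\delta$.
\item If $E_j<b$ and $\lambda_j<1$, multiply $\lambda_j$ by $1+\delta$.
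\end{itemize}
Every weight is always a nonpositive integer power of $1+\delta$, so $\lambda_j\le1$ throughout.

\begin{claim}\label{cl:stop}
The algorithm stops after at most $32qm\ln(2+2nU)/b$ steps.
\end{claim}

\begin{proof}
Consider the potential
\[
\Phi=\frac1q\sum_{g}\ln Z(g)-2b\sum_j\ln\lambda_j,
\qquad\text{for which}\qquad
\frac{\partial\Phi}{\partial\ln\lambda_j}=E_j-2b .
\]
If $\lambda_j$ is multiplied by a number in $[1,1+\delta]$, then each numerator and each denominator in the last sum of \eqref{eq:charge} is multiplied by a number in $[1,(1+\delta)^q]$. Here $(1+\delta)^q\le e^{1/4}<4/3$. So if we perform a step by moving $\lambda_j$ continuously, $E_j$ stays within a factor $4/3$ of its value before the step.

Thus $E_j-2b>b/4$ throughout a step that lowers $\lambda_j$, and $E_j-2b<-2b/3$ throughout a step that raises it. In both cases $\Phi$ drops by at least $\frac b4\ln(1+\delta)\ge b/(32q)$.

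At the start, $Z(g)^{1/q}\le\frac12+\sum_iV_i(g)\le1+nU$, so $\Phi\le m\ln(1+nU)$. At all times $\Phi\ge-m\ln2$, because $Z(g)\ge2^{-q}$ and $\lambda_j\le1$. The claim follows.
\end{proof}

Fix the final weights. Every agent has $E_j\le3b$, and every agent with $\lambda_j<1$ has $E_j\ge b$. Put $p(g)=\max_iV_i(g)$ and define
\[
\theta_g=\frac1{\max(1,p(g))},\qquad
z_i(g)=\begin{cases}
y_i(g)\big/\sum_sy_s(g)&\text{if }p(g)\ge1,\\[2pt]
y_i(g)&\text{if }p(g)<1.
\end{cases}
\]
Property (1) holds because $\sum_{j\in N_i}a_j(g)=\theta_gV_i(g)\le1$. If $p(g)\ge1$, then $\omega(g)=1$, which gives property (2). For such an item $\sum_sy_s(g)\ge1/(1+2^{-q})\ge1/2$. Hence $y_i\le z_i\le2y_i$ for all $i$, and
\[
\omega(G)\le2\sum_jE_j\le6bn=48\beta n .
\]
This is property (3). It remains to check property (4).

\begin{claim}
Let $j\in N_i$. If $\lambda_j=1$, then $\omega(g)=1$ for all $g\in\supp\mu_j$. If $\lambda_j<1$, then $\ip{a_j}{z_i}\ge\beta$.
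\end{claim}

\begin{proof}
If $\lambda_j=1$ and $\mu_j(g)>0$, then $p(g)\ge\mu_j(g)\ge1$, and so $\omega(g)=1$.

Suppose that $\lambda_j<1$, so $E_j\ge b$. We bound the terms of the first sum in \eqref{eq:charge}. If $\theta_gV_i(g)<1/4$, then
\[
V_i(g)<\tfrac14\max(1,p(g))\le\tfrac12\max(\tfrac12,p(g))\le\tfrac12Z(g)^{1/q},
\]
and the term is at most $y_i(g)\le2^{-q}$. Otherwise $1/V_i(g)\le4\theta_g$, and the term is at most $4y_i(g)a_j(g)$. Summing over the items,
\[
b\le E_j\le m2^{-q}+4\ip{a_j}{y_i}\le\frac b2+4\ip{a_j}{z_i}.
\]
Hence $\ip{a_j}{z_i}\ge b/8=\beta$.
\end{proof}

For rational data, Claim~\ref{cl:stop} bounds the number of steps, and thus the bit length of all numbers involved, by a polynomial in the input length and $1/\beta$. This completes the proof of Theorem~\ref{thm:gifting}.

\section{Lower Bounds in Theorems~\ref{thm:goods} and~\ref{thm:chores}}\label{sec:lower}

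Both constructions use a $\pm1$ form of the matrix of \citet[Theorem 3.2]{MM26}.

\begin{lemma}\label{lem:hadamard}
Let $k\ge2$, and let $r\ge1$ be a power of two. There are a set $H$ and vectors $\chi_1,\ldots,\chi_r\in\{-1,1\}^H$ such that every $S\subseteq H$ satisfies
\[
\max_l\left|\chi_l(S)-\frac{\chi_l(H)}k\right|\ge\frac{\sqrt r}3 .
\]
\end{lemma}

\begin{proof}
Take an $r\times r$ Hadamard matrix $W$, repeat each column $\lfloor k/2\rfloor$ times, and let $\chi_l$ be the rows. Put $\alpha=\lfloor k/2\rfloor/k\in[1/3,1/2]$. The numbers $\chi_l(S)-\chi_l(H)/k$ are the coordinates of $W(u-\alpha\one)$, where $u\in\mathbb Z^r$ counts the copies of each column in $S$. Every coordinate of $u-\alpha\one$ has absolute value at least $1/3$. Hence $\|W(u-\alpha\one)\|_2\ge r/3$, and the lemma follows.
\end{proof}

The next bound is due to \citet{SSCK26} for goods. Their block construction also works for chores, and we give a proof that covers both cases.

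\begin{lemma}\label{lem:average}
Both $\prop^+(n_1,\ldots,n_k)$ and $\prop^-(n_1,\ldots,n_k)$ are at least $\frac1{26}\sqrt{n/k}$.
\end{lemma}

\begin{proof}
Both quantities are at least $1$, so assume $n\ge4k$. Let $r$ be the power of two with $n/(8k)<r\le n/(4k)$, and take $H$ and $\chi_l$ from Lemma~\ref{lem:hadamard}. Put $\nu_i=\lfloor n_i/(2r)\rfloor$. Then $\sum_i\nu_i\ge n/(2r)-k\ge k$.

Take $m=n|H|$ items. For each group $i$ with $\nu_i>0$, partition $G$ into $\nu_i$ blocks of size at least $|H|$. In each block, choose a copy of $H$ and extend the vectors $\chi_l$ by zeros to the rest of the block. Assign to the block its own $2r$ members of $N_i$, with valuations $(1\pm\chi_l)/2$ on the block and $0$ elsewhere. All agents not assigned to a block have the valuation $\one$.

Suppose that a partition is PROP-$c$ with $c<\sqrt r/9$. Let $\sigma=-1$ for goods and $\sigma=1$ for chores. All values are at most $1$, so
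\[
\sigma\bigl(\mu_j(B_i)-\mu_j(G)/k\bigr)\le c\qquad\text{for all }j\in N_i .
\]
For a group with $\nu_i=0$, this says that $\sigma(|B_i|-m/k)\le c$. For a block $F$ of group $i$, the worst choice of $l$ and of the sign gives
\[
\sigma\bigl(|B_i\cap F|-|F|/k\bigr)\le2c-\sqrt r/3<-c .
\]
There are at least $k$ blocks in total. Summing over all blocks and all groups with $\nu_i=0$, we get $0=\sum_i\sigma(|B_i|-m/k)<-kc+kc$, a contradiction. Hence $c\ge\sqrt r/9\ge\frac1{26}\sqrt{n/k}$.
\end{proof}

Since $\prop^+\le\prop^+_{\fpo}$, this finishes the proof of Theorem~\ref{thm:goods}.

\subsection{Proof of the Lower Bound for Efficient Division of Chores}

It remains to prove the last assertion of Theorem~\ref{thm:chores}, which implies $\prop^-_{\fpo}>\sqrt{n_1}/24$. Fix a positive integer $c\le\sqrt{n_1}/24$. Let $r$ be the power of two with $n_1/4<r\le n_1/2$, so that
\begin{equation}\label{eq:c-small}
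c<\sqrt r/12 .
\end{equation}
Take $H$ and $\chi_l$ from Lemma~\ref{lem:hadamard}, and put
\[
M=|H|,\qquad L=k(M+c),\qquad \eta=\frac1{2L}.
\]
The instance has $4kL^2$ \emph{small} chores, each of cost $\eta$ to every agent. The elements of $H$ are the \emph{large} chores, with the following costs.
\begin{itemize}
\item Each member of group $1$ has one of the $2r$ cost vectors $(1\pm\chi_l)/2$, and each of these vectors is used at least once.
\item For the members of group $2$, every large chore costs $1/2$.
\item For the members of groups $3,\ldots,k$, every large chore costs $1/2+k\eta$.
\end{itemize}
All costs are at most $1$.

Let $B_1,\ldots,B_k$ be a PROP-$c$ partition. Let $Q_i$ be the number of small chores in $B_i$, and put $d_i=\eta(Q_i-4L^2)$. Thus $d_i$ is the cost of these chores minus a $1/k$ share of the cost of all small chores, and $\sum_id_i=0$.

\begin{claim}\label{cl:small}
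Every group holds at least $L+1$ small chores.
\end{claim}

\begin{proof}
An agent's share of the large chores is at most $M$, so PROP-$c$ gives $d_i\le M+c$ for all $i$. As the $d_i$ sum to zero, each of them is at least $-k(M+c)=-L$. Hence $Q_i\ge4L^2-L/\eta=2L^2\ge L+1$.
\end{proof}

\begin{claim}\label{cl:large}
Some group $i\ge3$ holds a large chore.
\end{claim}

\begin{proof}
Suppose not. Put $S=B_1\cap H$, so that group $2$ holds $H\setminus S$. By Lemma~\ref{lem:hadamard}, some member $j$ of group $1$ has $\mu_j(S)-\mu_j(H)/k\ge|S|/2-M/(2k)+\sqrt r/6$. Her guarantee gives
\[
d_1+\frac{|S|}2\le\frac M{2k}+c-\frac{\sqrt r}6 .
\]
No chore costs more than $1/2$ to group $2$, so
\[
d_2+\frac{M-|S|}2\le\frac M{2k}+\frac c2 .
\]
A group $i\ge3$ holds only small chores, and discounting $c$ of them saves at most $c\eta$. Thus
\[
d_i\le\frac M{2k}+\eta M+c\eta=\frac M{2k}+\frac1{2k}.
\]
Adding the $k$ inequalities, we obtain
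\[
\frac M2\le\frac M2+\frac{3c}2+\frac12-\frac{\sqrt r}6 .
\]
Since $c\ge1$, this gives $\sqrt r/6\le2c$, contrary to \eqref{eq:c-small}.
\end{proof}

If $k=2$, Claim~\ref{cl:large} shows that no PROP-$c$ partition exists. If $k\ge3$, let $i\ge3$ be a group that holds a large chore. Let it pass this chore to group $2$. In return it takes $L+1$ small chores from group $2$ and one small chore from each of the other $k-2$ groups, which is possible by Claim~\ref{cl:small}. Since $L\eta=1/2$, the costs change by
\[
\tfrac12-(L+1)\eta=-\eta\quad\text{in group }2,
\qquad
(L+k-1)\eta-\tfrac12-k\eta=-\eta\quad\text{in group }i,
\]
and by $-\eta$ in every other group. All agents are strictly better off, so the partition is not weakly PO. This completes the proof of Theorem~\ref{thm:chores}.

\begin{thebibliography}{99}

\bibitem[Akbas and Sra(2026)]{AS26}
E.~Akbas and S.~Sra.
Boolean small-ball inequalities for discrepancy theory.
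arXiv:2609.20785, 2026.

\bibitem[arXiv:2612.24407(2026)]{PD26}
An algorithm for fair and Pareto optimal public decisions.
Preprint, arXiv:2612.24407, 2026.

\bibitem[Aziz et~al.(2020)]{AMS20}
H.~Aziz, H.~Moulin, and F.~Sandomirskiy.
A polynomial-time algorithm for computing a Pareto optimal and almost proportional allocation.
\emph{Operations Research Letters}, 48(5), 2020.

\bibitem[Barman and Krishnamurthy(2019)]{BK19}
S.~Barman and S.~K. Krishnamurthy.
On the proximity of markets with integral equilibria.
In \emph{Proceedings of AAAI}, 2019.

\bibitem[Br\^anzei and Sandomirskiy(2024)]{BS24}
S.~Br\^anzei and F.~Sandomirskiy.
Algorithms for competitive division of chores.
\emph{Mathematics of Operations Research}, 49(1), 2024.

\bibitem[Caragiannis et~al.(2025)]{CLS25}
I.~Caragiannis, K.~G. Larsen, and S.~Shyam.
A new lower bound for multi-color discrepancy with applications to fair division.
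In \emph{Proceedings of SAGT}, pages 228--246, 2025.

\bibitem[Cole and Gkatzelis(2018)]{CG18}
R.~Cole and V.~Gkatzelis.
Approximating the Nash social welfare with indivisible items.
\emph{SIAM Journal on Computing}, 47(3), 2018.

\bibitem[Conitzer et~al.(2017)]{CFS17}
V.~Conitzer, R.~Freeman, and N.~Shah.
Fair public decision making.
In \emph{Proceedings of EC}, 2017.

\bibitem[Dupr\'e~la Tour(2026)]{D26}
M.~Dupr\'e~la Tour.
Bad news for couples: Bounds for fair division of indivisible items among groups.
arXiv:2601.01012, 2026.

\bibitem[G\"olz and Yaghoubizade(2026)]{GY26}
P.~G\"olz and H.~Yaghoubizade.
Fair division among couples and small groups.
In \emph{Proceedings of AAAI}, 2026. arXiv:2508.13432.

\bibitem[Guo et~al.(2026a)]{GFL26a}
S.~Guo, E.~X. Fang, and J.~Lu.
Vector balancing via directional total variation.
arXiv:2609.11189, 2026.

\bibitem[Guo et~al.(2026b)]{GFL26b}
S.~Guo, E.~X. Fang, and J.~Lu.
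Vector balancing in polynomial time.
arXiv:2609.23540, 2026.

\bibitem[Karingula and Lovett(2026)]{KL26}
S.~R. Karingula and S.~Lovett.
An elementary proof of the Koml\'os conjecture.
arXiv:2609.20979, 2026.

\bibitem[Lov\'asz et~al.(1986)]{LSV86}
L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi.
Discrepancy of set-systems and matrices.
\emph{European Journal of Combinatorics}, 7(2):151--160, 1986.

\bibitem[Manurangsi and Meka(2026)]{MM26}
P.~Manurangsi and R.~Meka.
Tight lower bound for multicolor discrepancy.
In \emph{Proceedings of SOSA}, pages 266--274, 2026. arXiv:2504.18489.

\bibitem[Manurangsi and Suksompong(2022)]{MS22}
P.~Manurangsi and W.~Suksompong.
Almost envy-freeness for groups: Improved bounds via discrepancy theory.
\emph{Theoretical Computer Science}, 930:179--195, 2022.

\bibitem[Shekhovtsov et~al.(2026)]{SSCK26}
A.~Shekhovtsov, G.~Sokolov, M.~Cherniavskii, and A.~Kupavskii.
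Nearly tight bounds for proportional group fair divisions and one-sided discrepancy.
arXiv:2609.03682, 2026.

\bibitem[Sinkhorn(1964)]{S64}
R.~Sinkhorn.
A relationship between arbitrary positive matrices and doubly stochastic matrices.
\emph{Annals of Mathematical Statistics}, 35(2), 1964.

\end{thebibliography}

\end{document}
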